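# A Sample-Optimal Self-Organization Mechanism for Tie-Free, Uniformly Unimodal Problems in P2P-Like Applications

Claude

*Autonomous unpublished manuscript*

Suppose that $N$ anonymous nodes each choose one of $m$ statuses, know $N$, and observe only the exact value of a common optimization index (OI). Chen, Sarrafzadeh, Low, and Zhang stated that their cross-entropy mechanism solves unimodal problems in this setting with $O(\log N+\log\frac1\delta)$ samples, where $\delta$ is the failure probability. This article shows that no mechanism can do so, and determines the correct order of growth for a natural class. Call a problem *uniformly unimodal* if every node has a status that is strictly best whatever the others do, and *tie-free* if distinct configurations have distinct OI values. For problems with both properties and $2^{-N}\le\delta\le\frac14$, the optimal number of samples is $\Theta(mN+N\log\frac1\delta/\log N)$. A simple mechanism attains this in at most $\log^*N$ sampling rounds, and $(\frac12-o(1))\log^*N$ rounds are necessary when only $O(N)$ samples are allowed. If ties are permitted and $m$ is fixed, $O(N\log N/\log\log\log N)$ samples solve every uniformly unimodal problem with probability $1-1/N$. For two statuses and $\delta=1/N$, both upper bounds improve on the $O(N\log N)$ guarantee known from evolutionary algorithms.

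General Terms: Algorithms, Theory

Additional Key Words and Phrases: Self-organization, peer-to-peer system, black-box complexity, symmetry breaking

## 1. INTRODUCTION

The peers of a P2P-like application often have to select their own working modes, although the quality of the outcome depends on all of them. Chen et al. [2010] modeled this task as the maximization of an *optimization index* (OI) over *status configurations*. In their cross-entropy-driven self-organization mechanism (CESM), nodes draw statuses independently, learn the resulting OI value, and revise their sampling probabilities. Each sample requires a system-wide aggregation, so the number of samples is the main cost.

Theorem 1 of that article asserts that $O(\log N+\log\frac1\delta)$ samples suffice for unimodal problems. The assertion is false, for CESM and for every other mechanism (Sections 3 and 5). An improvement must therefore establish what can actually be achieved. For two statuses, and under the uniform notion of unimodality defined in Section 3, a central controller needs at most $N+1$ samples: it changes one node at a time. Anonymous nodes cannot take turns in this way, and the best guarantee I know for them is $O(N\log N)$.

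This article makes the following contributions. All of them assume that nodes know $N$ and observe exact OI values.

—A *repetition-driven self-organization mechanism* (RDSM) is proposed. It solves every tie-free, uniformly unimodal problem with $(m-1)N+O(N+N\log\frac1\delta/\log N)$ samples in at most $\log^*N$ sampling rounds (Theorem 1).

—For fixed $m$, a second mechanism solves every uniformly unimodal problem, ties included, with $O(N\log N/\log\log\log N)$ samples and failure probability $1/N$ (Theorem 2).

—The sample bound of RDSM is proved optimal up to a constant factor, simultaneously in $N$, $m$, and $\delta\in[2^{-N},\frac14]$. Among mechanisms using $O(N)$ samples, its number of rounds is optimal up to a factor $2+o(1)$ (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the mechanisms, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendixes.

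## 2. RELATED WORK

The relevant literature falls into two groups: optimization from function values, and symmetry breaking among anonymous processes.

In the first group, uniformly unimodal problems with $m=2$ are known as strictly monotone functions. The (1+1) evolutionary algorithm with mutation rate $c/N$, $c<1$, optimizes all of them with $O(N\log N)$ samples [Doerr et al. 2013], and Lengler [2018] extended this bound to several related algorithms. Anonymous nodes can run the (1+1) algorithm, so it is the natural benchmark here. Doerr et al. [2011] obtained $O(N)$ samples, but their operator selects exactly one position to change, which requires coordination. For a central controller, the survey of Doerr [2018, Theorem 18] records bounds of $(1-o(1))N/\log N$ and $N+1$.

Algorithms closer to CESM have mostly been analyzed on particular functions. For the OneMax function, see Witt [2017] for bounds of order $N\log N$, and Krejca and Witt [2026] for results with more than two statuses. Li et al. [2026] study players who see only their own actions and a noisy common reward. Their local dominance condition is the condition used here, and they obtain instance-dependent rates for gradient updates. The present article assumes exact values and obtains tight worst-case bounds.

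In the second group, Chlebus et al. [2016] show that naming $N$ stations takes $\Theta(N\log N)$ steps on a channel that reports only whether someone transmitted. They note that contention can be resolved in $O(N)$ steps when single transmissions can be told from collisions. An unknown OI offers no such signal directly, and RDSM extracts one from repeated values. Zhang et al. [2026] study error exponents for symmetry breaking over known channels. The use of generic payoffs as signals appears in Babichenko [2012]. The tower-shaped schedule of RDSM follows parallel load balancing, for which Lenzen and Wattenhofer [2016] prove tight $\log^*N$ bounds in a message-passing model.

Several proof ideas are borrowed. The hard instances are randomized lexicographic functions. They adapt the ranking-based lower bound of Doerr and Winzen [2014] for the binary-value function, and the principle that numerical values can be made to reveal little beyond their order [Moran et al. 1985]. The linear lower bound for $m=2$ should be regarded as a version of that argument. Theorem 2 combines random coin weighing [Erdős and Rényi 1963], the antichain argument of Erdős [1945], and the reduction of shared randomness due to Newman [1991].

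## 3. THE SAMPLING MODEL AND UNIMODAL PROBLEMS

Nodes $p_1,\dots,p_N$ choose statuses from $\mathcal S=\{s_1,\dots,s_m\}$, where $m\ge2$. A configuration is a string $C\in\mathcal S^N$, and a problem is a function $OI:\mathcal S^N\to\mathbb R$. Logarithms have base 2, and $\log^*N$ is the number of applications of $\log$ that bring $N$ down to at most 1.

A *mechanism* is subject to three requirements.

(1) All nodes run the same program and know $N$, $m$, and $\delta$. Each has an independent private random *seed*, drawn from a common law $\pi$. Nodes do not know their indices.

(2) Samples are taken in *sampling rounds*. The length of a round, and the decision to stop, depend only on earlier OI values. Each node chooses its statuses for the whole round from its seed and the earlier OI values. All nodes then learn the exact OI values of the round.

(3) At the end, each node chooses a final status. The problem is *solved* if these statuses form the optimal configuration $C^*$.

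CESM works with the same information. A mechanism that merely samples $C^*$ at some time also solves the problem, since each node can return to its status in the best sample.

The class of problems needs some care. The definition of unimodality in Chen et al. [2010] admits every problem with a unique maximizer, as their observation R1 points out. It thus admits problems whose value is 1 at a hidden configuration and 0 elsewhere. For these, $T$ samples succeed with average probability at most $(T+1)/m^N$.

Their proof works with a stronger property. Under the current product distribution, the conditional mean of $e^{OI/\gamma}$ given $C[i]=s\ne C^*[i]$ should be at most $1-\alpha$ times its conditional mean given $C[i]=C^*[i]$. Require this of all product distributions, for some fixed $\alpha,\gamma>0$. Letting the other nodes approach point masses gives

$$OI(C)<OI\big(C\text{ with }C[i]\text{ replaced by }C^*[i]\big)\qquad\text{whenever }C[i]\ne C^*[i]. \tag{1}$$

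Conversely, (1) gives the property for every $\gamma$ and a suitable $\alpha$, because there are finitely many configurations. A problem satisfying (1) is called *uniformly unimodal*. Additivity is not assumed, and neither is any bound on the differences in (1).

The logarithmic bound fails for this smaller class too, by Theorem 3. The difficulty in the original proof lies in its equation (24), which replaces the expectation of a ratio by a ratio of expectations. That step needs many samples per round, but the conclusion counts rounds as samples.

A problem is *tie-free* if $OI$ is injective. For example, a sum of independent, continuously distributed profits, one for each node and status, is almost surely tie-free and uniformly unimodal.

## 4. A REPETITION-DRIVEN SELF-ORGANIZATION MECHANISM

Once the nodes hold distinct labels $1,\dots,N$, they can take turns. To obtain labels, each node leaves status $s_1$ in a few randomly chosen samples. A node often does so alone, whereas two given nodes rarely do so together several times. In a tie-free problem, a value that keeps recurring therefore belongs to a single node, and everyone sees it.

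Put $\ell=\lceil\log N\rceil$ and $\kappa=8+\lceil2\log\frac1\delta/\log N\rceil$. Let $b_1=2$ and $b_{j+1}=\min\{2^{b_j},\ell\}$, and let $J$ be the first index with $b_J=\ell$. Define

$$n_j=4N/b_j^2,\qquad d_j=\kappa b_j,\qquad q_j=\lceil256\,n_j\rceil. \tag{2}$$

> **Initialization:** All nodes are unlabeled. Round 1 includes one extra sample with every node in status $s_1$. Its value is $y_0$.
>
> **Repeat for rounds $j=1,\dots,J$:**
>
> (1) The round consists of $d_j$ blocks of $q_j$ samples. Each unlabeled node picks one sample uniformly and independently from each block, and takes status $s_2$ there. All other statuses are $s_1$.
>
> (2) A value other than $y_0$ is *accepted* if it occurs at least $\kappa$ times in the round.
>
> (3) The accepted values receive, in increasing order, the next unused labels. A node that took status $s_2$ in a sample with an accepted value adopts that label.
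>
> **Final round:** Each label owns $m-1$ samples. Its holder tries $s_2,\dots,s_m$ in them while the other nodes take $s_1$. The holder keeps the status with the largest value, using $y_0$ as the value of $s_1$.

Fig. 1. The repetition-driven self-organization mechanism (RDSM).

### 4.1 Effectiveness of RDSM

The following theorem is proved in Appendix II.

**THEOREM 1.** *Let $N\ge256$, $m\ge2$, and $0<\delta<1$. With probability at least $1-\delta$, RDSM solves any tie-free, uniformly unimodal problem. It uses at most $\log^*N$ sampling rounds and*

$$(m-1)N+O\!\left(N+\frac{N\log(1/\delta)}{\log N}\right)$$

*samples, where the implied constant is absolute.*

The labeling rounds do not use unimodality. After them, every node can simulate a central controller and play the coordinate given by its label. This yields a more general statement.

**COROLLARY 1.** *Suppose that a deterministic central controller solves, with $Q$ samples, every problem in a class of tie-free problems that is closed under renumbering of the nodes. Then a mechanism solves every problem in the class with probability at least $1-\delta$, using $Q+O(N+N\log\frac1\delta/\log N)$ samples.*

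### 4.2 Problems with Ties

Chen et al. [2010] allow nodes to average several local variables. If one extra variable may be averaged exactly, Theorem 1 extends to problems with ties. Each node draws a private uniform number from $[0,1]$, and contributes it when in status $s_2$ and zero otherwise. Distinct sets of nodes almost surely have distinct averages, so this average can replace OI in the labeling rounds.

When OI is the only feedback, a recurring value need not identify a node. The order $N\log N$ can still be beaten. Nodes are divided into groups of size $O(\log\log N)$, and all members of a group transmit random names simultaneously. Condition (1) is enough to decode the names. Appendix III gives the details.

**THEOREM 2.** *Fix $m\ge2$. For all large $N$, some mechanism solves every uniformly unimodal problem with probability at least $1-1/N$, using $O(N\log N/\log\log\log N)$ samples.*

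This theorem bounds samples only. Its decoding step uses exhaustive search.

## 5. LOWER BOUND ANALYSIS

The next theorem, proved in Appendix IV, gives limits for all mechanisms. It remains valid if the nodes share random bits.

**THEOREM 3.** *Consider a mechanism that takes at most $T$ samples, and its worst-case success probability over tie-free, uniformly unimodal problems with $N\ge2$ nodes.*

(a) *If this probability exceeds $\frac12$, then $T\ge mN/(4e)$. For $m=2$, the probability is at most $2^{T-1-N}$. Both statements hold even for a central controller.*

(b) *If the probability is at least $1-\delta$, then $T\log(2NT)\ge(N-1)\log\frac1{2\delta}$.*

(c) *Fix $K\ge1$ and $\varepsilon>0$. If $T\le KN$ and there are at most $(\frac12-\varepsilon)\log^*N$ rounds, then the probability tends to zero as $N\to\infty$.*

Part (a) rules out a logarithmic sample bound. Parts (b) and (c) describe the price of anonymity, since a central controller needs only one round and never fails.

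Suppose that $2^{-N}\le\delta\le\frac14$. If $T\ge N^2$, then $T\ge N\log\frac1\delta$. Otherwise $\log(2NT)\le4\log N$, and (b) gives $T\ge(N-1)\log\frac1\delta/(8\log N)$. Together with (a) and Theorem 1, this proves the following.

**COROLLARY 2.** *For $N\ge256$, $m\ge2$, and $2^{-N}\le\delta\le\frac14$, the least number of samples with which a mechanism solves every tie-free, uniformly unimodal problem with probability $1-\delta$ is*

$$\Theta\!\left(mN+\frac{N\log(1/\delta)}{\log N}\right).$$

## 6. CONCLUSION

This article replaced the logarithmic sample bound stated for CESM by a tight bound for tie-free, uniformly unimodal problems. At any inverse-polynomial failure probability, anonymous nodes need only $O(N)$ more samples than a central controller that tries each status in turn. For fixed $m$, the necessary and sufficient number of rounds at this cost is $\Theta(\log^*N)$.

Two questions remain open. When ties are allowed and OI is the only feedback, the complexity for fixed $m$ and $\delta=1/N$ lies between $\Omega(N)$ and $O(N\log N/\log\log\log N)$. Also, the upper bounds use exact values, and the effect of the errors left by approximate gossip has not been analyzed.

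## APPENDIXES

## APPENDIX I

Table I. Notation Index

| Notation | Description |
|---|---|
| $N$, $m$ | Numbers of nodes and statuses |
| $C_t$, $C^*$ | The $t$th sample and the optimal configuration |
| $T$, $\delta$ | Total sample budget and failure probability |
| $\pi$ | Law of a private seed |
| $\ell$ | $\lceil\log N\rceil$ |
| $\kappa$ | Repetitions needed to accept a value |
| $n_j$, $d_j$, $q_j$ | Bound on unlabeled nodes, number of blocks, and block length in round $j$ |

Other symbols are local to the proof in which they appear.

## APPENDIX II

PROOF OF THEOREM 1. Until they reach $\ell$, the numbers $b_j$ form a tower of twos. Hence $J\le\log^*N-1$, $\sum_j1/b_j\le2$, and $\sum_jb_j=O(\ell)$. The labeling rounds therefore take $1+\sum_jd_jq_j=O(\kappa N)$ samples. The final round takes $(m-1)N$. If the nodes hold distinct labels, (1) shows that the final round finds $C^*$. It remains to analyze the labeling.

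Call the nodes in status $s_2$ the *occupants* of a sample. As the problem is tie-free, two labeling samples have equal values exactly when they have the same occupants. Assume that at most $n_j$ nodes are unlabeled at the start of round $j$. This holds for $j=1$, since $n_1=N$. For $N\ge256$ we have $\ell^3\le4N$ and $\ell^3\le256\sqrt N$.

*Accepted values belong to single nodes.* An accepted value with two or more occupants requires two nodes to pick the same sample in $\kappa$ blocks. This has probability at most

$$N^2\binom{d_j}{\kappa}q_j^{-\kappa}\le N^2\left(\frac{e\ell^3}{1024N}\right)^{\kappa}\le N^{2-\kappa/2}. \tag{3}$$

Outside this event, the new labels go to distinct nodes, one node per label.

*Few nodes remain unlabeled.* A node that is the sole occupant in $\kappa$ blocks gets a label. Since $\kappa\le d_j/2$, a node left unlabeled shares its sample in more than $d_j/2$ blocks.

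Fix $u$ unlabeled nodes. Expose the choices of all other nodes first, and then the $ud_j$ choices of these nodes one by one. Call such a choice a *hit* if it falls on a sample that is already occupied. Its conditional probability of being a hit is at most $n_j/q_j\le2^{-8}$.

In a sample with at least two occupants, at least half of the occupants belonging to the fixed set made hits. So if all $u$ nodes remain unlabeled, there are at least $ud_j/4$ hits. This has probability at most $2^{ud_j}2^{-2ud_j}$. Consequently,

$$\Pr(\text{at least }u\text{ nodes remain unlabeled})\le\left(\frac{en_j}{u}\,2^{-d_j}\right)^u. \tag{4}$$

For $j<J$, take $u=\lceil n_{j+1}\rceil\ge4N/\ell^2\ge\ell$. Then

$$en_j/u\le eb_{j+1}^2/b_j^2\le4^{b_j}\le2^{d_j/2},$$

so (4) is at most $2^{-ud_j/2}\le N^{-\kappa}$. Outside this event, the assumption holds for round $j+1$. For $j=J$, a union bound over single nodes shows that some node remains unlabeled with probability at most $N2^{-\kappa\ell}\le N^{1-\kappa}$.

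The total failure probability is at most $2JN^{2-\kappa/2}\le N^{3-\kappa/2}\le\delta$. □

## APPENDIX III

This appendix proves Theorem 2. Constants may depend on $m$, and $N$ is large. Note that fixing the statuses of some nodes in a uniformly unimodal function leaves a uniformly unimodal function of the rest.

**LEMMA 1.** *There is $c=c(m)>0$ such that a uniformly unimodal function of $d\ge1$ independent uniform statuses takes any given value with probability at most $(d+1)^{-c}$.*

PROOF. Generate each status as follows. Draw a uniform nonoptimal status. With probability $2/m$ declare the node *free*, and let a fair coin decide between that status and the optimal one. Otherwise keep the drawn status. The result is uniform on $\mathcal S$.

Condition on everything but the coins, and let $a$ be the number of free nodes. By (1), the coin outcomes giving a prescribed value form an antichain. Sperner's theorem bounds their probability by $\binom a{\lfloor a/2\rfloor}2^{-a}\le(a+1)^{-1/2}$. Since $a$ is binomial with parameters $d$ and $2/m$,

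$$E(a+1)^{-1/2}\le\sqrt{E\tfrac1{a+1}}\le\sqrt{\tfrac m{2(d+1)}}.$$

The expectation is also less than 1 for each $d\ge1$. These two facts give $c$. □

For now, allow shared randomness. Each node draws a uniform *name* from a set of size $N^4$. The names are distinct except with probability $N^{-2}/2$, and we condition on their being distinct. Put

$$k=\left\lfloor\tfrac12\log_m\log N\right\rfloor,\qquad q=\left\lceil\frac{20k\log N}{c\log(k+1)}\right\rceil.$$

A *test* of a set $X$ of nodes, identified with their names, consists of $q$ samples. A fresh shared table assigns an independent uniform status to every possible name in every sample. The nodes of $X$ follow the table and all others take $s_1$.

A set $Y$ of at most $k$ names *explains* the test if some uniformly unimodal function on $\mathcal S^Y$, evaluated at the table entries of $Y$, reproduces all $q$ values. Every node can determine which sets explain the test. If $|X|\le k$, then $X$ explains it.

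**LEMMA 2.** *If $|X|\le\ell^2$, the probability that some $Y\ne X$ explains the test is at most $N^{-5}$.*

PROOF. Fix $Y\ne X$ and put $d=\max\{1,|Y\setminus X|\}$. Suppose that a function $g$, chosen on the basis of the past, explains the samples so far. The next value agrees with $g$ with conditional probability at most $(d+1)^{-c}$. Indeed, if $Y\not\subseteq X$, fix the statuses of $X$ and apply Lemma 1 to $g$ on $Y\setminus X$. If $Y\subsetneq X$, fix all statuses except that of one node in $X\setminus Y$, and apply Lemma 1 to OI.

At most $m^k\le\sqrt{\log N}$ samples show a new pattern of statuses on $Y$. In every other sample, agreement with the current $g$ is necessary for $Y$ to explain the test. Summing over the possible positions of the new patterns bounds the probability for $Y$ by

$$(q+1)^{m^k}(d+1)^{-c(q-m^k)}\le N^{o(1)}(d+1)^{-cq/2}\le N^{-10d+o(1)}.$$

The last step uses $\log(d+1)/d\ge\log(k+1)/k$ for $d\le k$. At most $2(\ell^2+1)^kN^{4d}=N^{4d+o(1)}$ sets $Y$ have a given $d$. Summing over $d$ proves the lemma. □

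PROOF OF THEOREM 2. Run stages $j=0,\dots,\ell-1$, and put $\nu_j=\max\{N2^{-j},\sqrt N\}$. In stage $j$, every node whose name is not yet recorded joins one of $\lceil8\nu_j/k\rceil$ groups uniformly at random. The groups are tested in turn. Whenever exactly one set explains a test, all nodes record its names.

Suppose that at most $\nu_j$ nodes enter stage $j$. By a Chernoff bound, all groups have size at most $\ell^2$ except with probability $N^{-\omega(1)}$. Outside the failures in Lemma 2, precisely the groups of size at most $k$ are recorded.

By Markov's inequality, a given node lands in a larger group with probability at most $1/8$. Moving one node changes the number of nodes in such groups by at most $k+1$. The bounded differences inequality therefore shows that at most $\nu_j/2\le\nu_{j+1}$ nodes remain, except with probability $\exp(-\Omega(\sqrt N/k^2))$.

There are $O(N)$ tests. Outside the exceptional events above, some node survives all stages with probability at most $N8^{-\ell}\le N^{-2}$. Thus, with probability at least $1-2N^{-2}$, all nodes know all $N$ names. Their ranks serve as labels, and the final round of Figure 1, with one sample for $y_0$, finds $C^*$. The number of samples is

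$$O\big(q(N/k+\ell\sqrt N)+mN\big)=O\big(N\log N/\log\log\log N\big).$$

It remains to remove the shared randomness. The mechanism depends on OI only through the weak order that it induces on the $M=m^N$ configurations, and there are at most $M^M$ such orders. Draw $2^b$ independent copies of the collection of shared tables, where $2^b\ge N^4M\ln M$ and $b=O(N)$. By Hoeffding's inequality and a union bound over the orders, some such list has average failure probability at most $3N^{-2}$ for every uniformly unimodal problem. Build this list into the program.

The nodes now need only $b$ common fair bits. To produce them, they sample pairs of independent uniform configurations. By Lemma 1, the two values differ with probability at least $\frac12$. When they differ, the position of the larger one is a fair bit. Hence $O(N)$ samples supply $b$ bits except with probability $e^{-\Omega(N)}$. The total failure probability is below $1/N$. □

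## APPENDIX IV

This appendix proves Theorem 3. One family of random problems serves for all three parts.

### Layered problems

Partition the nodes into layers $V_1,\dots,V_r$ and draw $z\in\mathcal S^N$ uniformly. Let $A_k(C)$ count the nodes of $V_k$ at which $C$ agrees with $z$, and put $A_0=0$. Write $C^{\le k}$ for the restriction of $C$ to the first $k$ layers. For each $0\le k\le r$ and each such restriction, draw $U_k(C^{\le k})$ independently and uniformly from $[0,\frac12]$. For $0<\eta<\frac12$, define

$$OI(C)=\sum_{k=0}^r\eta^k\big(A_k(C)+U_k(C^{\le k})\big). \tag{5}$$

This problem is almost surely tie-free. Correcting a node of $V_k$ to its status in $z$ gains $\eta^k$, and changes the $U$ terms by at most $\eta^k/(2(1-\eta))<\eta^k$. So the problem is uniformly unimodal with $C^*=z$.

Let $\tau_k(t)$ be the first time $u$ with $C_u^{\le k}=C_t^{\le k}$. In particular, $\tau_0(t)=1$. Put

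$$D_k(t)=A_k(C_t)-A_k(C_{\tau_{k-1}(t)}).$$

The *report* of sample $t$ is the list of pairs $(\tau_k(t),D_k(t))$ for $1\le k\le r$. In the *report model*, nodes receive reports instead of OI values and may share randomness. Their goal is to output the uniformly random $z$.

**LEMMA 3.** *Suppose that a mechanism solves every tie-free, uniformly unimodal problem with probability at least $p$. For any layers and any $\xi>0$, some mechanism in the report model succeeds with probability at least $p-\xi$, with the same bounds on samples and rounds. The same holds for central controllers.*

PROOF. Run the mechanism on (5). Put

$$G_k(C)=\sum_{j\ge k}\eta^{j-k}\big(A_j(C)+U_j(C^{\le j})\big),$$

so that $0\le G_k\le N+1$ and $G_{r+1}=0$. Whenever $\tau_k(t)=t$, define

$$\widetilde U_{k,t}=U_k(C_t^{\le k})+\eta G_{k+1}(C_t).$$

Fill the remaining entries of this $(r+1)\times T$ table with independent uniform numbers from $[0,\frac12]$.

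Write $B_k(t)=G_k(C_t)-A_k(C_t)$. Then $OI(C_t)=B_0(t)$ and $B_r(t)=\widetilde U_{r,\tau_r(t)}$. For $k<r$ and $u=\tau_k(t)$,

$$B_k(t)=\widetilde U_{k,u}+\eta\big(D_{k+1}(t)+B_{k+1}(t)-B_{k+1}(u)\big).$$

Thus $OI(C_t)$ is a fixed function of the table and the reports up to time $t$.

Condition on $z$ and the randomness of the mechanism. Expose the table in increasing order of $t$ and, for each $t$, in decreasing order of $k$. Each entry is a fresh uniform number shifted by an already determined amount of at most $\eta(N+1)$. Hence the table is within total variation distance $2\eta(N+1)(r+1)T$ of a table of independent uniform entries.

Use such an independent table as shared randomness, and compute simulated OI values from the reports. For small $\eta$, the success probability changes by at most $\xi$. □

It suffices to prove each bound in the report model and let $\xi\to0$. The shared randomness can be fixed throughout.

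### Proof of part (a)

Make each node a layer, and fix all randomness of the controller. The controller knows every $\tau_k(t)$. If $\tau_k(t)<t$, then $D_k(t)=D_k(\tau_k(t))$ is already known. If $\tau_{k-1}(t)=t$, then $D_k(t)=0$. So only the least $k$ with $\tau_k(t)=t$ can supply new information, and the first sample supplies none.

For $m=2$, this new entry is $+1$ or $-1$. There are at most $2^{T-1}$ possible sequences of reports, so the success probability is at most $2^{T-1-N}$.

For general $m$, the new entry is determined by two questions of the form "is $z[i]=s$?". Omit questions about nodes whose status has been found. There are then at most $2T$ questions and at most $N$ positive answers, so at most $\sum_{j\le N}\binom{2T}j$ outputs are possible.

If $2T<N$, this sum is at most $m^N/2$, and the success probability is at most $\frac12$. Otherwise the success probability is at most $(2eT/(mN))^N$. This can exceed $\frac12$ only if $T\ge mN/(4e)$. □

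### Proof of part (b)

Let $V_1$ consist of the first $N-1$ nodes and let $V_2=\{p_N\}$. Fix $z$ on $V_1$. Consider an auxiliary run without $p_N$, in which the reports are completed by setting $\tau_2=\tau_1$ and $D_2=0$. Its report sequence $Y$ depends only on the first $N-1$ seeds, and takes at most $L=(2NT)^T$ values.

For a possible sequence $y$, let $\Omega_y$ be the set of seeds with the following property: a node with that seed, when given $y$, takes the same status at times $t$ and $\tau_1(t)$ for every $t$. All of the first $N-1$ seeds lie in $\Omega_Y$. Therefore $\Pr(Y=y)\le\pi(\Omega_y)^{N-1}$. The seed of $p_N$ is independent of $Y$, so by convexity it lies in $\Omega_Y$ with probability

$$\sum_y\Pr(Y=y)\,\pi(\Omega_y)\ge\sum_y\Pr(Y=y)^{1+1/(N-1)}\ge L^{-1/(N-1)}.$$

On this event, induction over the rounds shows that the true reports equal $Y$, whatever $z[N]$ is. Node $p_N$ then chooses wrongly with probability at least $\frac12$. Hence $\delta\ge\frac12(2NT)^{-T/(N-1)}$, which is the claim. □

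### Two lemmas for part (c)

**LEMMA 4.** *Let $B$ be an event of probability at least $\beta>0$. To each $\omega\in B$ assign a set $W(\omega)$ of at most $w$ elements from a ground set with fewer than $M$ elements. Make $wh$ independent draws, where $1\le h\le M$. Call an element covered if it lies in $W(\omega')$ for some drawn $\omega'\in B$. Put $\beta'=(\beta h/(16M))^{2^w}$. Except with probability $4w/(h\beta')$, the set of $\omega\in B$ for which all of $W(\omega)$ is covered has probability at least $\beta'$.*

PROOF. List $W(\omega)$ as $u_1(\omega),\dots,u_w(\omega)$, padding with a dummy element. Divide the draws into $w$ batches of size $h$, and put $B_0=B$. Let $B_j$ consist of those $\omega\in B_{j-1}$ for which batch $j$ contains some $\omega'\in B_{j-1}$ with $u_j(\omega')=u_j(\omega)$.

Condition on $B_{j-1}$, and let $b$ be its probability. Let $p_u$ be the probability of its part on which $u_j=u$. The probability of $B_j$ is $Z=\sum_up_uI_u$, where $I_u$ indicates that batch $j$ meets this part.

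The parts with $p_u\ge b/(2M)$ have total probability at least $b/2$. Each is met with probability at least $1-e^{-hb/(2M)}\ge hb/(4M)$. Thus $EZ\ge b^2h/(8M)$. The indicators are pairwise negatively correlated, so

$$\operatorname{Var}Z\le\sum_up_u^2(1-p_u)^hEI_u\le EZ/h.$$

By Chebyshev's inequality, $Z\ge b^2h/(16M)$ except with probability $4/(hEZ)$. By induction, both $EZ$ and $Z$ are at least $\beta'$ at each step until a failure occurs. Every $\omega\in B_w$ has $W(\omega)$ covered. □

A family of colorings of a finite set *generates* a partition: two points lie in the same class if no coloring in the family separates them. A coloring is *compatible* with a partition if it is constant on every class.

**LEMMA 5.** *There is an absolute constant $c\ge1$ with the following property. Let $x\ge2$ and $\Phi(x)=2^{2^{cx^4}}$. Draw at least $T/x$ independent colorings of a set of at most $T$ points from any one distribution. Except with probability $\Phi(x)/T$, the colorings compatible with the generated partition have total probability at least $1/\Phi(x)$.*

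PROOF. Assume $T>\Phi(x)$, since otherwise there is nothing to prove. Use three batches of $n=\lfloor T/(3x)\rfloor\ge T/(4x)$ draws. Further draws only enlarge the set of compatible colorings. Put $a=\lceil32x\rceil$ and $w=a^2$.

*First batch.* Given a partition, a coloring $\omega$ divides each class into monochromatic parts. Remove one largest part from each class, and let $W(\omega)$ be the set of remaining points. Call $\omega$ *light* if $|W(\omega)|\le w$, and *heavy* otherwise.

Refine the trivial partition by the draws one at a time. A heavy draw either adds more than $a$ classes, or splits some class so that two of its parts have more than $a$ points each. The first can happen at most $T/a$ times. So can the second: the classes of size greater than $a$ that ever occur form a tree with at most $T/a$ leaves, and each such draw creates a branching. Hence there are at most $2T/a\le n/4$ heavy draws.

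By Hoeffding's inequality, except with probability $e^{-n/8}$ we therefore reach a partition $\mathcal P$ for which light colorings have probability at least $\frac12$. Fix the first such $\mathcal P$, and define $W$ relative to it.

*Second batch.* Apply Lemma 4 to the light colorings, with $h=\lfloor n/w\rfloor$ and $M=T+1$. Outside its failure event, we obtain a set $B'$ of light colorings, of probability at least $\beta_1=x^{-O(2^w)}$, whose sets $W(\omega)$ are covered.

Let $\mathcal Q$ be the refinement of $\mathcal P$ by this batch. Every covered point lies in a class of $\mathcal Q$ of size at most $w$. For $\omega\in B'$, let $W'(\omega)$ be the set of pairs that lie in one class of $\mathcal Q$ and are separated by $\omega$. Each such pair has an endpoint in $W(\omega)$. Therefore $|W'(\omega)|\le w^2$, and these pairs lie within classes of size at most $w$. There are fewer than $wT$ pairs of that kind.

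*Third batch.* Apply Lemma 4 to $B'$ and $W'$, with $w^2$ in place of $w$, $h=\lfloor n/w^2\rfloor$, and $M=wT$. Outside its failure event, colorings of total probability at least $\beta_2=x^{-O(2^{w+w^2})}$ have all their pairs covered. A covered pair is separated by a drawn coloring. So these colorings are compatible with the final partition.

The three failure probabilities sum to at most $x^{O(1)}/(T\beta_2)$. Since $w^2=O(x^4)$, a large enough $c$ gives both assertions. □

### Proof of part (c)

Take $T=KN$, with $K$ rounded up to an integer, and let $R\le(\frac12-\varepsilon)\log^*N$ bound the number of rounds. Use $R+1$ layers of nearly equal size. Define

$$x_0=2K(R+1),\qquad x_{j+1}=2x_j\Phi(x_j).$$

The numbers $y_j=4cx_j^4$ satisfy $y_{j+1}\le2^{2^{y_j}}$. Hence $\log^*x_R\le2R+o(\log^*N)$, and so $x_R\le\log N$ for large $N$.

We gradually *reveal* nodes, meaning both their seeds and their entries of $z$. The other nodes are *hidden*. After step $j$, the following will hold, outside failure events estimated below.

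(i) All nodes of $V_1,\dots,V_j$ are revealed, and the revealed data determine the reports of the first $j$ rounds.

(ii) Given the revealed data, the hidden seeds are independent with a common law. The hidden entries of $z$ are uniform, and independent of each other and of the seeds.

(iii) Each layer after $V_j$ contains at least $T/x_j$ hidden nodes.

These statements hold for $j=0$. Assume them for some $j<R$. By (i), each seed determines the statuses that its holder takes in the first $j+1$ rounds. View these statuses as a coloring of the samples in those rounds.

Reveal the hidden nodes of $V_{j+1}$, and let $\mathcal P$ be the partition generated by their colorings. In the later layers, reveal exactly those hidden nodes whose colorings are incompatible with $\mathcal P$. Each remaining seed is conditioned on the same event, so (ii) persists.

Two samples that agree on $V_{j+1}$ lie in one class of $\mathcal P$. They therefore agree on every node that is still hidden. It follows that the revealed nodes determine every $\tau_k(t)$ in the first $j+1$ rounds. A hidden node lies in a layer $V_k$ with $k\ge j+2$, and $C_t$ agrees with $C_{\tau_{k-1}(t)}$ on $V_{j+1}$. So this node contributes nothing to $D_k(t)$. This proves (i).

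By Lemma 5, except with probability $\Phi(x_j)/T$, the partition $\mathcal P$ leaves each hidden node of a later layer hidden with probability at least $1/\Phi(x_j)$. The number remaining in each such layer is then binomial with mean at least $2T/x_{j+1}$. By Chebyshev's inequality, (iii) fails for that layer with probability at most $2x_{j+1}/T$.

All failure events together have probability $O(R^2x_R/T)=o(1)$. Outside them, at least $T/\log N$ nodes are hidden after round $R$. Their final statuses depend only on their seeds and the reports. By (i) and (ii), all of these statuses are correct with probability at most $2^{-T/\log N}=o(1)$. □
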